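# THE COEFFICIENT FIELDS OF MIXED-INTEGER MINIMIZATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An irrational coefficient allows a mixed-integer minimization model to express disjunctions and strict inequalities, and for this purpose any irrational number will do. For models whose data, including the right-hand side, are real algebraic numbers, we show that the choice of irrational is immaterial in no other case. If a function has models over number fields whose intersection is $\mathbb Q$, then its epigraph is a finite union of sets, each the sum of a relatively open rational polytope and a finitely generated integer monoid. A lower semi-continuous function of this kind is the minimum of finitely many functions with rational models. For every other function with an algebraic model, some fixed irrational number lies in the field generated by the data of each algebraic model. The proof uses Schmidt's Subspace Theorem, and the result fails for transcendental data.

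AMS Subject Classification: 90C11, 11J87, 03B25

Key Words: mixed-integer programming, representability, irrational coefficients, Cobham's theorem, Subspace Theorem

## 1. Introduction

This paper determines when the irrational numbers in a mixed-integer formulation with algebraic data are a modelling convenience, and when they are forced by the function being modelled. To see the difference, consider the fixed-charge function $f_1$ on $[0,\infty)$, equal to $0$ at the origin and to $1$ elsewhere. Meyer [14] showed that it has no rational mixed-integer minimization model (MIMM), but that it has an irrational one. For example,

$$f_1(x)=\min\{y : 0\le x\le u,\ \ 0\le \sqrt2\,u-u'\le y\le 1,\ \ u,u',y \text{ integer}\}. \tag{1.1}$$

Here $\sqrt2$ only acts as a switch. It can be replaced by any other irrational, or by a special ordered set. Meyer, Thakkar and Hallman [15] compare these ways of enlarging the class of rational models. They observe that every function with a polyhedral union model has a MIMM if irrational coefficients are admitted.

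Now consider

$$f_2(x)=\min\{u' : u'\ge\sqrt2\,u,\ \ u\ge x\ge 0,\ \ u,u' \text{ integer}\}. \tag{1.2}$$

All breakpoints and finite values of $f_2$ are integers, but $\sqrt2$ can be recovered as its asymptotic slope. An irrational can also be much better hidden. Let $f_3$ be $0$ at the positive integers other than the alternate Pell numbers $1,5,29,169,\dots$, and $+\infty$ elsewhere. We will see in section 7 that $f_3$ has a MIMM over $\mathbb Q(\sqrt2)$, although it differs from a function with a rational model only on a set of integers of density zero. Could some other model produce $f_3$ from $\sqrt3$, or from $\sqrt[3]2$?

We show that it could not, and that the same holds in general. Suppose that a function of any number of variables has MIMM's over real number fields with no irrational in common. Then it can be described by rational data, together with disjunctions and strict inequalities. If it is lower semi-continuous, rational data and special ordered sets suffice. The lower semi-continuous functions that "any irrational" can model are thus exactly those obtained by combining the two kinds of model studied in [15].

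Sets with rational mixed-integer formulations were characterized by Jeroslow and Lowe [11], and in another way by Basu, Martin, Ryan and Wang [2]. Irrational data appear in the work of Lubin, Vielma and Zadik [13] and of Xu, Wei and Yu [20] on convex formulations, and in that of Aprile, Averkov, Di Summa and Hojny [1] on the size of relaxations. These papers do not compare different irrationals.

The closest earlier result is due to Hieronymi, Manthe and Schulz [8]. If $\alpha$ and $\beta$ generate different real *quadratic* fields, they prove that a set first-order definable in both $(\mathbb R,<,+,\mathbb Z,x\mapsto\alpha x)$ and $(\mathbb R,<,+,\mathbb Z,x\mapsto\beta x)$ is definable in $(\mathbb R,<,+,\mathbb Z)$. This is an analogue of the theorems of Cobham [4] and Semenov [19] on recognizability in two bases, and it yields our Theorem 2.1 for two quadratic fields. Its proof uses finite automata and the periodicity of continued fractions.

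In higher degree the first-order statement is false, since each of these structures then defines every arithmetical set of integers (see [9] and the introduction of [8]). We prove that it holds in all degrees for the sets that mixed-integer programs describe, and for Boolean combinations of such sets.

The argument has two main steps. First, a large integer point of a set represented over a field can be moved within a box defined over that field without leaving the set. By moving it with each field in turn, we reach a point with no unusually good Diophantine approximation properties. The Subspace Theorem supplies enough lattice points in the boxes for this to work. Second, at such a point membership is unchanged by translations that are nearly integral for one of the fields. A fixed integer translation is a sum of translations of this kind, so the set is locally periodic.

Section 2 states the results. Sections 3 and 4 carry out the first step, and section 5 the second. Section 6 adds continuous variables. Section 7 returns to functions and gives a counterexample for transcendental data, and section 8 is a summary.

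## 2. Minimization Models over a Field

A *number field* will mean a subfield of $\mathbb R$ of finite degree over $\mathbb Q$. Let $F$ be any subfield of $\mathbb R$, and let $f:\mathbb R^n\to[-\infty,+\infty]$. A *MIMM over $F$* for $f$ is a program

$$\min_{t,u,v}\ t\quad\text{s.t.}\quad A_0t+A_1u+A_2v=b-A_3x,\quad u\ge0\text{ and integer},\quad v\ge 0, \tag{2.1}$$

whose optimal value is $f(x)$ for every $x$ and is attained when finite, and in which all entries of $A_0,\dots,A_3$ and $b$ lie in $F$. This is the standard form of [15], except that we restrict $b$ as well as the matrices. Functions given on a subset of $\mathbb R^n$ are extended by $+\infty$. Inequalities and free variables are brought into the form (2.1) in the usual way.

An *$F$-set* is the set of $x\in\mathbb R^n$ for which a given finite system of weak and strict linear inequalities in $(x,z,v)$, with all data in $F$, has a solution with $z$ integer and $v$ real. A set is *$F$-constructible* if it is a finite Boolean combination of $F$-sets. Preimages under affine maps with data in $F$ preserve this property. If $f$ has a MIMM over $F$, then $\operatorname{epi}f=\{(x,t)\in\mathbb R^{n+1}:t\ge f(x)\}$ is an $F$-set.

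A set is *elementary* if it is a finite union of sets $P+N$, where $P$ is the relative interior of a rational polytope and $N$ is the additive monoid generated by finitely many integer vectors. Rational generators would give the same class, because the nonnegative multiples of a rational vector form finitely many translates of a monoid with an integer generator. Hence rational linear images of elementary sets are elementary. Subsets of $\mathbb Z^n$ definable in Presburger arithmetic are elementary, by Ginsburg and Spanier [6].

**Theorem 2.1:** Let $K_1,\dots,K_s$ be number fields with $K_1\cap\dots\cap K_s=\mathbb Q$. If $S\subseteq\mathbb R^n$ is $K_i$-constructible for every $i$, then $S$ is elementary.

The hypothesis on the fields cannot be weakened. If they share an irrational $\alpha$, then $\mathbb Z+\alpha\mathbb Z$ is a $K_i$-set for every $i$. It is countable and dense in $\mathbb R$, so it is not elementary.

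**Theorem 2.2:** For $f:\mathbb R^n\to[-\infty,+\infty]$, the following are equivalent:

(a) $f$ has a MIMM over each of finitely many number fields whose intersection is $\mathbb Q$.

(b) $\operatorname{epi}f$ is elementary.

(c) $f$ has a MIMM over $\mathbb Q(\alpha)$ for every irrational $\alpha\in\mathbb R$.

If $f$ is lower semi-continuous, they are also equivalent to each of the following:

(d) $f$ is the minimum of finitely many functions that have MIMM's over $\mathbb Q$.

(e) $f$ has a model consisting of a program (2.1) over $\mathbb Q$ and finitely many type 1 special ordered sets, each requiring that at most one of two given variables be nonzero.

**Corollary 2.3:** Suppose that $f$ has a MIMM over a number field $K$, and that $\operatorname{epi}f$ is not elementary. Then some irrational number belongs to every number field over which $f$ has a MIMM. If $K$ has no subfields other than $\mathbb Q$ and $K$ (for instance, if its degree is prime), then $f$ has a MIMM over a number field $L$ if and only if $K\subseteq L$.

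These three results are proved in sections 6 and 7. We begin with a normal form. A set is *basic over $F$* if it can be written as

$$\{x\in\mathbb R^n: Ax+Bz<b\ \text{ for some } z\in\mathbb Z^d\},\qquad\text{where } Br\le0\text{ only for }r=0, \tag{2.2}$$

with data in $F$. The condition on $B$ implies that $Bz\le h$ forces $|z|\le C|h|$, for a constant $C$ depending only on $B$.

**Lemma 2.4:**

(a) A set of the form (2.2) is basic even if the condition on $B$ is omitted.

(b) Let $S\subseteq\mathbb R^{a+k}$ be $F$-constructible. On $\mathbb Z^a\times\mathbb R^k$, it agrees with a Boolean combination of basic sets and of subsets of sets $\{(w,y):\lambda\cdot y\in\Gamma\}$. Here $0\neq\lambda\in F^k$, and $\Gamma$ is a finitely generated additive subgroup of $F$. If $k=0$, only basic sets occur.

**Proof:** (a) Use induction on $d$ and, for fixed $d$, on the number of rows.

Suppose that $\ker B\ne0$, and let $R$ be the smallest rational subspace containing $\ker B$. By Kronecker's theorem, $B(R\cap\mathbb Z^d)$ is dense in $BR$. After a unimodular change of variables, $R$ is a coordinate subspace. Since the inequalities are strict, the corresponding variables may be made continuous, and they may then be eliminated by the Fourier–Motzkin method. This lowers $d$.

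Suppose instead that $Br\le0$ and $Br\neq0$. There are integer vectors arbitrarily far along the ray through $r$ and arbitrarily close to it. Adding such a vector to $z$ shows that the rows with $B_ir<0$ may be deleted.

(b) Eliminate the continuous auxiliary variables of an $F$-set, and split each weak inequality into a strict inequality and an equation. We obtain finitely many systems of equations and strict inequalities in $(w,y,z)$. If an equation involves $y$, it implies a condition $\lambda\cdot y\in\Gamma$.

Otherwise the equations involve only the integers $(w,z)$. Expanding their coefficients in a basis over $\mathbb Q$ makes them rational. If they are solvable, the admissible $w$ form a coset $w_0+G\mathbb Z^{j}$. For these $w$, the solutions are $z=z_0(w)+G'z'$, where $z_0$ is a rational affine map and $z'$ is an arbitrary integer vector. Substitute this into the strict inequalities, describe the coset by $|w-w_0-Gz''|_\infty<1/2$ with $z''$ integer, and apply (a). ∎

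## 3. Exponents and Perturbations

Until the end of section 6, fix number fields $K_1,\dots,K_s$ with intersection $\mathbb Q$ and a number field $M$ containing them. The letter $F$ will denote a subfield of $M$.

We use four classical facts.

* **Flatness** (see [12]). A bounded convex set in $\mathbb R^N$ with nonempty interior and no interior integer point has width at most $\omega(N)$ in the direction of some nonzero integer vector. Here $\omega(N)$ depends only on $N$. The least width over such directions is called the lattice width.
* **Lattice points and volume.** A convex body in $\mathbb R^N$ of volume $v$ that contains $N+1$ affinely independent integer points contains at most $N!\,v+N$ integer points [3]. By the pigeonhole principle, a convex body of volume $v$ that is symmetric about $0$ contains at least $2^{-N}v$ integer points.
* **Liouville's inequality.** For each $\theta\in M^N$ there is $c>0$ such that $|\theta\cdot u|\ge c|u|^{1-[M:\mathbb Q]}$ whenever $u\in\mathbb Z^N$ and $\theta\cdot u\neq0$.
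* **The Subspace Theorem** [18]. Let $N\geq2$, let $\ell_1,\dots,\ell_N$ be independent linear forms on $\mathbb R^N$ with real algebraic coefficients, and let $\varepsilon>0$. The nonzero $u\in\mathbb Z^N$ with $\prod_i|\ell_i(u)|<|u|^{-\varepsilon}$ lie in finitely many proper rational subspaces.

We also use repeatedly that a linear or affine subspace defined over every $K_i$ is defined over $\mathbb Q$. This follows from the uniqueness of the reduced echelon form.

To avoid repeated passage to subsequences, we work in an ultrapower ${}^*\mathbb R$ of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$ (see [7]). We need only transfer and countable saturation. The latter says that countably many internal sets with the finite intersection property have a common point. Dimensions and the coefficients of linear combinations are standard unless stated otherwise. We write $a=O(b)$ if $a$ is a finite multiple of $b$, and $a=o(b)$ if it is an infinitesimal multiple.

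Fix an infinite $H>0$. The *exponent* of $a\in{}^*\mathbb R$ is

$$e(a)=\text{the standard part of }\ \frac{\log|a|}{\log H},\qquad e(0)=-\infty .$$

Thus $e(a+b)\le\max(e(a),e(b))$, and $e(\theta a)=e(a)$ for standard $\theta\ne0$. Put $\mathcal Z=\{a\in{}^*\mathbb Z:e(a)<\infty\}$. We write $FX$ for the $F$-span of a set $X\subseteq{}^*\mathbb R$.

Nonzero elements of $\mathbb Q\mathcal Z$ have nonnegative exponent. Nonzero elements of $M\mathcal Z$ have finite exponent, by Liouville's inequality. Expanding coefficients in a basis of $M$ and applying transfer shows that

$$\text{elements of }\mathbb Q\mathcal Z\text{ that are independent over }\mathbb Q\text{ are independent over }M. \tag{3.1}$$

Let $E\subseteq M\mathcal Z$ be a finite-dimensional $F$-space. The subspaces $E_t=\{a\in E:e(a)\le t\}$ form a finite chain. A basis $a_1,\dots,a_N$ is *adapted* if each $E_t$ is spanned by the basis vectors in it. Equivalently, $e(\sum\theta_ia_i)=\max\{e(a_i):\theta_i\ne0\}$ for all nonzero $\theta\in F^N$. Adapted bases exist, and an adapted basis of a subspace extends to an adapted basis of $E$.

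For every basis and every sufficiently large $c$,

$$\sum_i e(a_i)=cN-\int_{-\infty}^c\#\{i:e(a_i)\le t\}\,dt\ \ge\ cN-\int_{-\infty}^c\dim E_t\,dt, \tag{3.2}$$

with equality exactly when the basis is adapted. Denote the right-hand side by $\deg E$.

A *space* will mean a finite-dimensional $\mathbb Q$-subspace $V$ of $\mathbb Q\mathcal Z$. Define

$$\delta_F(V)=\deg FV,\qquad \delta(V)=\delta_M(V).$$

Informally, $H^{\delta_F(V)}$ is the volume of the smallest box defined over $F$ around an integer basis of $V$. Degrees of filtered spaces are a familiar way of expressing the Subspace Theorem, due to Faltings and Wüstholz [5].

**Lemma 3.1:** Let $V'\subseteq V$ and $W$ be spaces.

(a) $\delta(V+W)+\delta(V\cap W)\le\delta(V)+\delta(W)$.

(b) $\delta(V)-\delta(V')\le\delta_F(V)-\delta_F(V')$. In particular, $\delta\le\delta_F$.

(c) $\delta(V)=\delta_F(V)$ if and only if every $(MV)_t$ is spanned by elements of $FV$. In that case $\delta(V')=\delta_F(V')$ as well.

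(d) $\delta(V)\ge0$.

**Proof:** By (3.1), $(MV)_t\cap(MW)_t=(M(V\cap W))_t$. Also $(MV)_t+(MW)_t\subseteq(M(V+W))_t$. So (a) follows from (3.2).

For (b), extend an adapted basis of $FV'$ to one of $FV$. The added vectors, together with an adapted basis of $MV'$, form a basis of $MV$. Now apply (3.2).

The equivalence in (c) is the case of equality in (3.2), and the last assertion of (c) follows from (b).

Part (d) is clear if $\dim V\le1$. Otherwise let $u\in\mathcal Z^N$ be a basis of $V$, and choose forms $\ell_i$ over $M$ such that the $\ell_i(u)$ are an adapted basis of $MV$. If $\delta(V)<0$, then $\prod|\ell_i(u)|<|u|^{-\varepsilon}$ for some standard $\varepsilon>0$. By the Subspace Theorem and transfer, $u$ satisfies a nontrivial standard rational linear relation. This is impossible for a basis. ∎

**Lemma 3.2:** Let $u\in\mathcal Z^N$ be a basis of a space $V$. Let $\ell_1,\dots,\ell_N$ be independent forms over $M$, and let $\beta_i>0$ satisfy $e(\beta_i)=e(\ell_i(u))$. Then the number of integer points in the box $\Pi=\{w:|\ell_i(w)|\le\beta_i\text{ for all }i\}$ has exponent at most $\sum e(\beta_i)$.

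**Proof:** Fix a standard $\varepsilon>0$. We first show that $\Pi$ has lattice width at least $H^{-\varepsilon}$.

Suppose that a nonzero $c\in{}^*\mathbb Z^N$ gives a smaller width. Write $c=\sum\gamma_i\ell_i$. The width is $2\sum|\gamma_i|\beta_i$, so

$$e(\gamma_i)+e(\ell_i(u))\le-\varepsilon\quad\text{for all }i .$$

In particular $c\in\mathcal Z^N$ and $\gamma_i\in M\mathcal Z$. Let $C$ be the space spanned by the coordinates of $c$, and let $c'_1,\dots,c'_k$ be a basis of $C$. Then $c=\sum_jc'_jf_j$ with independent $f_j\in\mathbb Q^N$. Let $V'$ be the $k$-dimensional space spanned by the numbers $f_j\cdot u$. In $M\mathcal Z\otimes_MMV$ we have

$$\sum_i c_i\otimes u_i=\sum_{j}c'_j\otimes(f_j\cdot u)=\sum_i\gamma_i\otimes\ell_i(u).$$

Extend an adapted basis $a_1,\dots,a_k$ of $MV'$ to an adapted basis $a_1,\dots,a_N$ of $MV$, and write this tensor as $\sum g_j\otimes a_j$. The middle expression shows that $g_1,\dots,g_k$ is a basis of $MC$.

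If $a_j$ occurs in the expansion of $\ell_i(u)$, then $e(a_j)\le e(\ell_i(u))$. So the last expression shows that $e(g_j)+e(a_j)\le-\varepsilon$. Hence $\delta(C)+\delta(V')\le-k\varepsilon$, contrary to Lemma 3.1(d).

The box $\Pi'=H^{2\varepsilon}\Pi$ therefore has infinite lattice width. Its integer points cannot lie in a hyperplane through $0$. If they did, some translate of $\frac14\Pi'$ inside $\Pi'$ would miss that hyperplane and violate flatness. So the upper bound for lattice points applies to $\Pi'$.

The volume of $\Pi'$ has exponent $\sum e(\beta_i)+2N\varepsilon$, and $\sum e(\beta_i)\ge\delta(V)\ge0$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

Borrowing a notion from Hrushovski [10], call a space $V$ *self-sufficient* if $\delta(W)\ge\delta(V)$ for every space $W\supseteq V$. By Lemma 3.1(a), a self-sufficient $V$ satisfies

$$\delta(W)\ge\delta(W\cap V)\quad\text{for every space }W. \tag{3.3}$$

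An *$F$-perturbation* of $V$ is a $\mathbb Q$-linear map $\varphi:V\to\mathbb Q\mathcal Z$ whose $F$-linear extension satisfies $\varphi(a)-a=o(a)$ for all $a\in FV$. Such a map is injective and preserves signs and exponents on $FV$. If $1\in V$, then $\varphi(1)=1$. We apply $\varphi$ to vectors coordinatewise.

**Lemma 3.3:** Let $G\subset\mathcal Z$ be a finite set containing $1$, and let $V=\mathbb QG$. There is an $F$-perturbation $\varphi$ of $V$ such that $\varphi(G)\subset\mathcal Z$, the space $\varphi(V)$ is self-sufficient, and $\delta(\varphi(V))=\delta_F(\varphi(V))$.

**Proof:** Let $u\in\mathcal Z^N$ be a basis of the additive group generated by $G$. The subspaces $\{a\in FV:a=O(a')\}$ form a finite chain. Choose a basis $a_i=\ell_i(u)$ of $FV$ compatible with this chain, where the $\ell_i$ are forms over $F$. Then $a_j=O(\sum\theta_ia_i)$ whenever $\theta\in F^N$ and $\theta_j\ne0$. In particular, the basis is adapted. Let

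$$\Omega=\{u+w: w\in{}^*\mathbb Z^N,\ |\ell_i(w)|\le|a_i|/\log H\text{ for all }i\}.$$

For each $u'\in\Omega$, the assignment $u\mapsto u'$ defines an $F$-perturbation taking $G$ into $\mathcal Z$. The lower bound for lattice points gives $e(\#\Omega)\ge\delta_F(V)$.

Consider the following standard data: an integer $N'\ge N$, independent forms $\ell'_1,\dots,\ell'_{N'}$ over $M$, a positive integer $k$, and a rational $\tau<\delta_F(V)$. Call a box

$$\{w\in{}^*\mathbb R^{N'}:|\ell'_i(w)|\le2^{j_i}\text{ for all }i\},\qquad j_i\in{}^*\mathbb Z,\quad |j_i|\le k\log H,$$

*sparse* if it contains at most $H^\tau$ integer points. Let $X$ be the internal set of vectors that occur as the first $N$ coordinates of an integer point in a sparse box. Then $\#X\le(2k\log H+1)^{N'}H^\tau$, so $e(\#X)\le\tau$.

There are countably many such sets $X$, and no finite number of them covers $\Omega$. By saturation, some $u'\in\Omega$ avoids them all. Let $\varphi$ be the corresponding perturbation.

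Suppose that $W\supseteq\varphi(V)$ and $\delta(W)<\delta_F(V)$. Extend $u'$ to a basis $u''\in\mathcal Z^{N'}$ of $W$. Choose forms $\ell'_i$ such that the $\ell'_i(u'')$ are an adapted basis of $MW$, and put $j_i=\lceil\log_2|\ell'_i(u'')|\rceil$. By Lemma 3.2, the resulting box is sparse for large $k$ and any rational $\tau$ strictly between $\delta(W)$ and $\delta_F(V)$. This contradicts the choice of $u'$. Hence every $W\supseteq\varphi(V)$ satisfies

$$\delta(W)\ge\delta_F(V)=\delta_F(\varphi(V))\ge\delta(\varphi(V)).$$

Taking $W=\varphi(V)$ gives the asserted equality. ∎

## 4. Generic Points

Feasibility of a strict system survives any perturbation that also moves a feasible solution. The next lemma shows that infeasibility survives too, provided that finitely many suitable integer points are moved along. The proof combines branching in flat directions with the enlargement of lattice-free polyhedra used by Scarf [17].

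**Lemma 4.1:** Let $Y$ be basic over $F$, and let $x\in\mathcal Z^n$. There is a finite set $G\subset\mathcal Z$, containing $1$ and the coordinates of $x$, with the following property. If $\varphi$ is an $F$-perturbation of a space containing $G$, and $\varphi(G)\subset\mathcal Z$, then $x\in{}^*Y$ if and only if $\varphi(x)\in{}^*Y$.

**Proof:** Let $Y$ be given by (2.2), with $m$ rows. Write $h=b-Ax$ and $P(g)=\{z\in{}^*\mathbb R^d:Bz<g\}$. If $g\in(F\mathcal Z)^m$, every integer point with $Bz\le g$ lies in $\mathcal Z^d$.

If $P(h)$ contains an integer point $z$, put its coordinates in $G$. Then $\varphi(z)\in P(\varphi(h))$, as required. Assume from now on that $P(h)$ contains no integer point.

*Construction of a tree.* Each node is a pair $(\Lambda,g)$. Here $\Lambda$ is a coset of an internal subgroup $L$ of ${}^*\mathbb Z^d$, and $g\in(F\mathcal Z)^m$ satisfies $g\ge h$ and $\Lambda\cap P(g)\ne\emptyset$. At the root, $\Lambda={}^*\mathbb Z^d$ and $g_i=\max(h_i,1)$.

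Given a node, raise the entries of $h$ one at a time to those of $g$. Let $i$ be the first step after which the polyhedron meets $\Lambda$. Among the points of $\Lambda$ in that polyhedron, choose $z$ with $B_iz$ least, and put

$$\tilde h=(g_1,\dots,g_{i-1},B_iz,h_{i+1},\dots,h_m).$$

Then $h\le\tilde h\le g$, $\ \Lambda\cap P(\tilde h)=\emptyset$, and $Bz\le\tilde h$. Define

$$\sigma=\tilde h-Bz\ge0,\qquad Q=P(\sigma)\cap\operatorname{span}_{{}^*\mathbb R}L .$$

Thus $Q\cap L=\emptyset$. If $2Q\cap L=\emptyset$ as well, the node is a leaf.

Otherwise $L\ne0$, and $Q$ is a nonempty, relatively open convex set with $0$ in its closure. Flatness gives a nonzero linear functional $c$, integer-valued on $L$, with $|c|\le\omega$ on $Q$, where $\omega$ is standard. The children of the node are the pairs

$$\big(z+\{y\in L:c(y)=j\},\ \ Bz+2\sigma\big)$$

for those $j$ for which the indicated coset meets $z+2Q$. All have $|j|\le2\omega$, and all have the same subgroup $\{y\in L:c(y)=0\}$, of smaller rank. The tree is therefore finite.

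Let $G$ consist of $1$ and the coordinates of $x$ and of all the points $z_\nu$, where subscripts indicate nodes. The entries of all the vectors $g_\nu$, $\tilde h_\nu$ and $\sigma_\nu$ lie in $FG$. Let $\varphi$ be as in the statement.

*Claim.* If $\nu'$ is a child of $\nu$, then

$$\rho:=\varphi(z_{\nu'}-z_\nu)-(z_{\nu'}-z_\nu)\in L_{\nu'} . \tag{4.1}$$

For a node $\mu$ that is not a leaf, let $w_i(\mu)$ be the length of the interval $B_i(Q_\mu)$. By construction, $z_{\nu'}+Q_{\nu'}\subseteq z_\nu+2Q_\nu$, and the same inclusion holds along every edge. So the lengths $w_i$ at most double along an edge. Also $z_{\nu'}-z_\nu$ and $0$ both lie in the closure of $2Q_\nu$. Therefore, for every node $\mu$ on the path from the root to $\nu$,

$$B_i(z_{\nu'}-z_\nu)=O(w_i(\mu)),\qquad\text{and hence}\qquad B_i\rho=o(w_i(\mu)).$$

Certainly $\rho$ lies in the subgroup at the root. Suppose that $\rho\in L_\mu$. For each $i$, some point of $Q_\mu$ has slack at least $w_i(\mu)/2$ in row $i$. The average $p$ of these $m$ points has slack at least $w_i(\mu)/(2m)$ in every row $i$.

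It follows that $p+k\rho\in Q_\mu$ for all standard integers $k$. Since $c_\mu(\rho)$ is an integer and $|c_\mu|\le\omega$ on $Q_\mu$, we get $c_\mu(\rho)=0$. Thus $\rho$ lies in the subgroup of the children of $\mu$. Induction along the path proves (4.1).

*Conclusion.* Suppose that $P(\varphi(h))$ contains an integer point $z^*$. Let $\nu$ be a deepest node such that $y=z^*-\varphi(z_\nu)\in L_\nu$. (The root has this property.) Then

$$By<\varphi(h-Bz_\nu)\le\varphi(\sigma_\nu)\le2\sigma_\nu .$$

So $y\in2Q_\nu\cap L_\nu$, and $z_\nu+y\in\Lambda_{\nu'}$ for some child $\nu'$. By (4.1),

$$z^*-\varphi(z_{\nu'})=(z_\nu+y-z_{\nu'})-\rho\in L_{\nu'},$$

which contradicts the choice of $\nu$. ∎

For $x\in\mathcal Z^n$, let $U(x)$ be the space spanned by $1,x_1,\dots,x_n$. Two points $x$ and $x'$ are *similar* if $e(\ell(x))=e(\ell(x'))$ for every rational affine function $\ell$. In that case $\delta_{\mathbb Q}(U(x))=\delta_{\mathbb Q}(U(x'))$. Call $x$ *generic* if

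$$\delta(W)\ge\delta_{\mathbb Q}(U(x))\quad\text{for every space }W\supseteq U(x).$$

Informally, no choice of auxiliary integers places $x$ in a box of substantially smaller volume than the best rational box around it.

**Theorem 4.2:** Let $Y\subseteq\mathbb Z^n$ be $K_i$-constructible for every $i$. Then every point of ${}^*Y\cap\mathcal Z^n$ is similar to a generic point of ${}^*Y$.

**Proof:** Consider pairs $(x,C)$ in which $x\in{}^*Y$ is similar to the given point and $C\supseteq U(x)$ is a self-sufficient space. By Lemma 2.4, for each $i$ the set $Y$ agrees on $\mathbb Z^n$ with a Boolean combination of basic sets over $K_i$. Apply Lemma 4.1 to each of the basic sets over $K_1$, and Lemma 3.3 to the union of the resulting sets $G$. This produces a first pair.

Suppose that a pair satisfies $\delta(C)<\delta_F(C)$, where $F$ is one of the $K_i$. Let $G\subset\mathcal Z$ be a finite set containing a basis of $C$ and the sets supplied by Lemma 4.1 for $x$ and the basic sets over $F$. Let $V=\mathbb QG$, and take $\varphi$ from Lemma 3.3. Then $\varphi(x)$ lies in ${}^*Y$ and is similar to $x$. By Lemma 3.1(c),

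$$\delta(\varphi(V'))=\delta_F(\varphi(V'))=\delta_F(V')\quad\text{for every }V'\subseteq V .$$

Let $W\supseteq\varphi(C)$, and put $V'=\varphi^{-1}(W)\supseteq C$. We use (3.3) for $\varphi(V)$, then Lemma 3.1(b), and then the self-sufficiency of $C$:

$$\delta(W)\ \ge\ \delta_F(V')\ \ge\ \delta_F(C)+\delta(V')-\delta(C)\ \ge\ \delta_F(C)\ =\ \delta(\varphi(C)).$$

Thus $(\varphi(x),\varphi(C))$ is again a pair, and the value of $\delta$ has strictly increased.

This step preserves $\dim C$. Moreover, $\varphi$ maps an adapted basis of $FC$ to an adapted basis of $M\varphi(C)$. So every exponent occurring in $M\varphi(C)$ already occurs in $MC$. Only finitely many values of $\delta$ can therefore arise, and the process stops at a pair with $\delta(C)=\delta_{K_i}(C)$ for all $i$.

By Lemma 3.1(c), each $(MC)_t$ is then defined over every $K_i$, and hence over $\mathbb Q$. So $\delta=\delta_{\mathbb Q}$ on all subspaces of $C$. Finally, if $W\supseteq U(x)$, then

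$$\delta(W)\ge\delta(W\cap C)=\delta_{\mathbb Q}(W\cap C)\ge\delta_{\mathbb Q}(U(x)).$$

The last inequality holds because nonzero elements of $\mathbb Q\mathcal Z$ have nonnegative exponent. ∎

## 5. Sets of Integer Points

We now show that membership at a generic point is stable under certain translations. The first step is to find a feasible solution whose slacks are not too small.

**Lemma 5.1:** Let $Y$ be basic over $F$, given by (2.2), and let $x\in{}^*Y\cap\mathcal Z^n$ be generic. There is $z\in\mathcal Z^d$ such that all entries of $\sigma=b-Ax-Bz$ are positive and have nonnegative exponent.

**Proof:** Begin with any integer $z$ for which $\sigma>0$. Let $I=\{i:e(\sigma_i)\le0\}$ and $J=\{i:e(\sigma_i)<0\}$. We may assume that $J\ne\emptyset$. Let $N=\ker B_I\subseteq\mathbb R^d$, and let $R$ be the smallest rational subspace containing $N$. Choose a basis of $R^\perp$ consisting of integer vectors $c_j$, and let $W$ be the space spanned by $U(x)$ and the numbers $c_j\cdot z$.

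Each $c_j$ is an $F$-combination of the rows of $B_I$. So $c_j\cdot z$ differs from an element of $FU(x)$ by a number $a_j$ with $e(a_j)\le0$. Extend an adapted $\mathbb Q$-basis of $U(x)$ to a basis of $MW$ by adding some of the $a_j$. The sum of the exponents of this basis is at most $\delta_{\mathbb Q}(U(x))$, which is at most $\delta(W)$.

By (3.2), the basis is adapted and the added vectors have exponent $0$. Hence every nonzero element of $MW$ has nonnegative exponent.

It follows that some standard $g\in R$ satisfies $B_Jg<0$. Otherwise Gordan's theorem would give a nonzero $y\ge0$ over $F$ such that $y^TB_J$ vanishes on $R$. Then $y\cdot\sigma_J$ would be a positive element of $FW$ with negative exponent.

Put $\eta=\min(\{1\}\cup\{\sigma_i:i\in I\setminus J\})/\log H$. This is a positive infinitesimal with $e(\eta)=0$.

Let $c\in R$ be a nonzero vector of the lattice dual to $R\cap\mathbb Z^d$. Its orthogonal projection $c_N$ on $N$ is nonzero, by the minimality of $R$. Since $N$ is defined over $F$, Liouville's inequality gives $|c_N|\ge C|c|^{-\kappa}$, with standard constants $C,\kappa>0$ independent of $c$. By transfer, the same holds for nonstandard $c$. Consider the body

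$$D=\{y_1+y_2: y_1\in{}^*N,\ \ y_2\in{}^*(R\cap N^\perp),\ \ |y_1|\le\eta^{-3\kappa-1},\ \ |y_2|\le\eta^2\}.$$

Its width in the direction $c$ is at least $\max(\eta^2|c|,\ \eta^{-3\kappa-1}|c_N|)$. The first term is infinite if $|c|\ge\eta^{-3}$, and the second is infinite otherwise. By flatness, $\eta g+D$ contains an integer point $p$. It satisfies $e(|p|)\le0$ and $B_Ip=\eta B_Ig+O(\eta^2)$.

Replace $z$ by $z+p$. For $i\in J$, the slack increases by at least a positive standard multiple of $\eta$. For $i\in I\setminus J$, it changes by $O(\eta)=o(\sigma_i)$. For $i\notin I$, it changes by a number of exponent at most $0<e(\sigma_i)$. So all the new slacks are as required. ∎

For $x\in\mathcal Z^n$, define

$$T(x)=\{t\in\mathbb Z^n:\ \ell\cdot t=0\text{ for every }\ell\in\mathbb Q^n\text{ with }e(\ell\cdot x)\le0\}.$$

If $T(x)\ne0$, let $\gamma(x)$ be the least positive exponent of an element of $U(x)$. Similar points have the same $T$ and $\gamma$.

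Suppose that $x$ is generic and $T(x)\neq0$. Then $\delta(U(x))=\delta_{\mathbb Q}(U(x))$. By Lemma 3.1(c), every element of $MU(x)$ of exponent less than $\gamma(x)$ is an $M$-combination of elements of $U(x)$ of exponent at most $0$. By (3.1), every affine function over $M$ that vanishes at $x$ is an $M$-combination of rational ones that vanish at $x$. Consequently, for $\lambda_0\in M$, $\lambda\in M^n$ and $t\in T(x)$,

$$e(\lambda_0+\lambda\cdot x)<\gamma(x)\quad\text{implies}\quad\lambda\cdot t=0. \tag{5.1}$$

Write $\|a\|$ for the distance from $a$ to the nearest integer. Call $r\in\mathcal Z$ an *$F$-multiplier* if $e(\|r\theta\|)<0$ for every algebraic integer $\theta\in F$.

**Lemma 5.2:** Let $Y$ be basic over $F$. There is a positive integer $q_0$, independent of $H$, such that every multiple $q$ of $q_0$ has the following property. If $x\in{}^*Y\cap\mathcal Z^n$ is generic, $0\neq t\in T(x)$, and $r$ is an $F$-multiplier with $e(r)<\gamma(x)$, then $x+qrt\in{}^*Y$.

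**Proof:** For each set $I$ of rows of (2.2), choose a matrix $C_I$ over $F$ such that $A_It+B_IC_It=0$ whenever $A_It$ lies in the range of $B_I$. Choose $q_0$ so that the entries of all the matrices $q_0C_I$ are algebraic integers.

Take $z$ and $\sigma$ from Lemma 5.1, and let $I=\{i:e(\sigma_i)<\gamma(x)\}$. If $y\in F^I$ and $y^TB_I=0$, then $y\cdot(b-Ax)_I=y\cdot\sigma_I$ has exponent less than $\gamma(x)$. By (5.1), $y^TA_It=0$. Hence $A_It$ lies in the range of $B_I$.

Let $p$ be an integer vector nearest to $qrC_It$, and put $\rho=p-qrC_It$. Then $e(|\rho|)<0$. The slack vector at $(x+qrt,\ z+p)$ is

$$\sigma-qr(At+BC_It)-B\rho .$$

In the rows $i\in I$, the middle term vanishes and $e(B_i\rho)<0\le e(\sigma_i)$. In the other rows, both corrections have exponent less than $\gamma(x)\le e(\sigma_i)$. So all slacks remain positive. ∎

**Lemma 5.3:** Let $\gamma>0$ be standard. There are a space $V_0$ with $\delta(V_0)=0$ and numbers $r_1,\dots,r_s\in V_0\cap\mathcal Z$ such that $r_i$ is a $K_i$-multiplier, $e(r_i)<\gamma$, and $r_1+\dots+r_s=1$.

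**Proof:** The case $M=\mathbb Q$ is trivial. Otherwise let $1,\xi_1,\dots,\xi_D$ be a $\mathbb Z$-basis of the algebraic integers of $M$. Define a $\mathbb Q$-linear map $\psi:M\to M$ by $\psi(1)=0$ and $\psi(\xi_j)=\xi_j$.

The annihilators of the $K_i$ in the dual of $M$ sum to the annihilator of their intersection $\mathbb Q$. So we can write $\psi=\psi_1+\dots+\psi_s$, where $\psi_i:M\to M$ is $\mathbb Q$-linear and vanishes on $K_i$.

Fix a standard $\varepsilon$ with $0<\varepsilon<\gamma/D$. Consider the box of all $(r,p)\in{}^*\mathbb R^{1+D}$ with $|r|\le H^{D\varepsilon}$ and $|r\xi_j-p_j|\le H^{-\varepsilon}$ for all $j$. Its width in a nonzero integer direction $(c_0,c)$ is

$$2H^{D\varepsilon}\Big|c_0+\sum c_j\xi_j\Big|+2H^{-\varepsilon}\sum|c_j| .$$

This is bounded below by a positive standard constant. Indeed, use the second term if $|c|\ge H^\varepsilon$, and the first term with Liouville's inequality otherwise. By flatness, every translate of a suitable standard multiple of the box contains an integer point. For $i<s$ we can therefore choose integers $r_i,p_{ij}$ such that

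$$r_i=O(H^{D\varepsilon}),\qquad r_i\xi_j-p_{ij}-\psi_i(\xi_j)=O(H^{-\varepsilon})\quad(j=1,\dots,D). \tag{5.2}$$

Put $r_s=1-\sum_{i<s}r_i$ and $p_{sj}=-\sum_{i<s}p_{ij}$. Since $\sum_i\psi_i(\xi_j)=\xi_j$, the relations (5.2) also hold for $i=s$.

For every algebraic integer $\theta\in M$, they give $\|r_i\theta-\psi_i(\theta)\|=O(H^{-\varepsilon})$. As $\psi_i$ vanishes on $K_i$, the number $r_i$ is a $K_i$-multiplier.

If $r_i$ is finite, put $V_i=\mathbb Q$. Otherwise let $V_i$ be spanned by $1,r_i,p_{i1},\dots,p_{iD}$. These numbers are independent over $\mathbb Q$, because $p_{ij}/r_i$ has standard part $\xi_j$. So $MV_i$ has a basis consisting of $1$, $r_i$ and the $D$ errors in (5.2), and $\delta(V_i)\le D\varepsilon-D\varepsilon=0$. By Lemma 3.1(a) and (d), the space $V_0=V_1+\dots+V_s$ has $\delta(V_0)=0$. ∎

**Theorem 5.4:** Let $S\subseteq\mathbb Z^n$ be $K_i$-constructible for every $i$. There is a positive integer $q$, independent of $H$, such that for all $x\in\mathcal Z^n$ and $t\in T(x)$,

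$$x\in{}^*S\quad\text{if and only if}\quad x+qt\in{}^*S .$$

**Proof:** For each $i$, express $S$ on $\mathbb Z^n$ as a Boolean combination of basic sets over $K_i$. Let $q$ be a common multiple of the numbers $q_0$ that Lemma 5.2 assigns to all these sets.

Suppose that the conclusion fails for some $x$ and $t$. Then $t\ne0$. Apply Theorem 4.2 to

$$Y=\{y\in\mathbb Z^n:\text{exactly one of }y\text{ and }y+qt\text{ lies in }S\}.$$

This allows us to assume that $x$ is generic. Take $V_0$ and $r_1,\dots,r_s$ from Lemma 5.3 with $\gamma=\gamma(x)$, and put

$$x^{(i)}=x+q(r_1+\dots+r_i)t,\qquad i=0,\dots,s .$$

A rational affine function of exponent at most $0$ at $x$ takes the same value at $x^{(i)}$. Any other such function has exponent at least $\gamma$ at $x$, and changes by a number of smaller exponent. So $x^{(i)}$ is similar to $x$.

The point $x^{(i)}$ is also generic. If $W\supseteq U(x^{(i)})$, then $W+V_0\supseteq U(x)$, and Lemma 3.1(a) and (d) give

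$$\delta(W)\ge\delta(W+V_0)\ge\delta_{\mathbb Q}(U(x))=\delta_{\mathbb Q}(U(x^{(i)})).$$

Apply Lemma 5.2 at $x^{(i-1)}$ with multiplier $r_i$, and at $x^{(i)}$ with multiplier $-r_i$. It shows that these two points belong to the same basic sets in the description of $S$ over $K_i$. Hence both or neither lie in ${}^*S$. Since $x^{(0)}=x$ and $x^{(s)}=x+qt$, this contradicts $x\in{}^*Y$. ∎

Say that $t$ is a *$k$-period of $S$ at $x$* if, for every integer $y$ with $|y-x|\le k$, we have $y\in S$ exactly when $y+t\in S$. Muchnik's criterion [16] states that $S\subseteq\mathbb Z^n$ is definable in Presburger arithmetic if two conditions hold:

(i) Every section of $S$ obtained by fixing one coordinate is definable.

(ii) There is a finite set $\mathcal T$ of nonzero integer vectors such that, for each $k$, the set $S$ has a $k$-period belonging to $\mathcal T$ at all but finitely many $x\in\mathbb Z^n$.

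**Corollary 5.5:** If $S\subseteq\mathbb Z^n$ is $K_i$-constructible for every $i$, then $S$ is definable in Presburger arithmetic, and hence elementary.

**Proof:** Condition (i) holds by induction on $n$, the case $n=0$ being trivial.

Suppose that (ii) fails. Then for each $j$ there are $k_j\ge2$ and $x_j\in\mathbb Z^n$, with $|x_j|\ge k_j^{\,j}$, such that no nonzero vector of norm at most $j$ is a $k_j$-period at $x_j$. Let $x$ and $k$ be the elements of the ultrapower given by these sequences, and take $H=|x|$. Then $e(k)=0$, and no nonzero standard vector is a $k$-period of ${}^*S$ at $x$.

Since $e(|x|)=1$, the vectors $\ell\in\mathbb Q^n$ with $e(\ell\cdot x)\le0$ form a proper subspace. So $T(x)$ contains some $t\ne0$. Moreover, $T(y)=T(x)$ for every integer $y$ with $|y-x|\le k$. By Theorem 5.4, $qt$ is a $k$-period at $x$, a contradiction. ∎

## 6. Continuous Variables

The reduction from real to integer points in [8] uses first-order definitions, which do not preserve constructibility. We use a direct geometric argument instead. The ultrapower is no longer needed.

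For $S\subseteq\mathbb R^{a+k}$ and $w\in\mathbb Z^a$, let $\chi_w$ be the characteristic function of $\{y\in\mathbb R^k:(w,y)\in S\}$. A *flat* is a nonempty affine subspace, and it carries the Lebesgue measure of its own dimension. A single point has measure one.

A collection of flats in $\mathbb R^k$ is *of finite type over $F$* if each member is defined by equations $\lambda\cdot y=\gamma$, with $\lambda$ in a fixed finite subset of $F^k$ and $\gamma$ in a fixed finitely generated subgroup $\Gamma$ of $F$. The empty system, which defines $\mathbb R^k$, is allowed. Such a collection is countable.

**Lemma 6.1:** Let $S\subseteq\mathbb R^{a+k}$ be $F$-constructible. There is a collection $\mathcal F$ of finite type over $F$ with the following properties, for every $w\in\mathbb Z^a$.

(a) Each open ball is divided by finitely many hyperplanes of $\mathcal F$ into cells, on each of which $\chi_w$ is almost everywhere constant.

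(b) Each $y\in\mathbb R^k$ lies in a flat $A\in\mathcal F$ such that $\chi_w=\chi_w(y)$ almost everywhere in some neighborhood of $y$ in $A$.

**Proof:** Use induction on $k$, the case $k=0$ being trivial. Apply Lemma 2.4(b). Choose finitely many nonzero $\lambda$, and a group $\Gamma$, so that the hyperplanes $\lambda\cdot y=\gamma$ $(\gamma\in\Gamma)$ include the exceptional hyperplanes of that lemma. Let them also include every hyperplane obtained from a row of one of the basic sets by fixing integer values of $w$ and $z$. Denote the union of all these hyperplanes by $X$.

For fixed $w$ and for $y$ in a given ball, only finitely many $z$ can satisfy the systems (2.2). So finitely many of the hyperplanes divide the ball into cells, on each of which $\chi_w$ is constant outside $X$. This proves (a), and it proves (b) for $y\notin X$, with $A=\mathbb R^k$.

Now fix one of the vectors $\lambda$, and let $\gamma_1,\dots,\gamma_r$ generate $\Gamma$. Solve $\lambda\cdot y=\sum j_i\gamma_i$ for one coordinate of $y$, and substitute. This gives an $F$-constructible set in the variables $(w,j)$ and the remaining $k-1$ coordinates of $y$.

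Apply the induction hypothesis with $(w,j)\in\mathbb Z^{a+r}$ as the integer part. Add the equations $\lambda\cdot y=\gamma$ $(\gamma\in\Gamma)$ to the systems defining the resulting flats. The new flats form a collection of finite type, and they give (b) on these hyperplanes. ∎

**Lemma 6.2:** Let $S\subseteq\mathbb R^{a+k}$ be $K_i$-constructible for every $i$. There are finitely many nonzero $c\in\mathbb Z^k$ such that every $\chi_w$ is locally constant outside the union $X$ of the sets $\{y:c\cdot y\in\mathbb Z\}$.

**Proof:** Let $\mathcal F_i$ be the collection given by Lemma 6.1 for $K_i$. We first choose $X$ to contain every proper flat of $\mathcal F_1$ that is defined over $\mathbb Q$.

There are only finitely many possible sets of left-hand sides $\lambda_j$ for such flats. For each of them, fix a nonzero integer vector $c=\sum\mu_j\lambda_j$ with $\mu_j\in K_1$. On each of the corresponding rational flats, $c\cdot y$ is a constant belonging to $\mathbb Q\cap\sum\mu_j\Gamma$. This group is finitely generated, hence cyclic. After multiplying $c$ by a positive integer, we may assume that all these constants are integers. The resulting set $X$ is closed.

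Fix $w$ and an open ball $O$ disjoint from $X$. Suppose that $\chi_w$ is not almost everywhere constant on $O$. Then it takes different values almost everywhere on two adjacent cells of the division in Lemma 6.1(a) for $K_1$. The hyperplane between them must occur in the division for every $K_i$. It is therefore defined over $\mathbb Q$ and contained in $X$. This is impossible, since it meets $O$.

Let $D$ be the null set of points of $O$ at which $\chi_w$ differs from its almost everywhere value, and suppose that $D\ne\emptyset$. Call a flat *heavy* if $D$ has positive measure in it. By Lemma 6.1(b), for each $i$ the set $D$ is covered by countably many heavy flats of $\mathcal F_i$.

Let $A$ be a heavy flat of the largest possible dimension. It is proper. For each $i$, some heavy flat of $\mathcal F_i$ meets $A$ in a set of positive measure in $A$. That flat contains $A$, and by maximality equals it. Thus $A$ belongs to every $\mathcal F_i$, so it is defined over $\mathbb Q$ and lies in $X$. But $A$ meets $O$, a contradiction. ∎

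**Proof of Theorem 2.1:** We show by induction on $k$ that $S\cap(\mathbb Z^a\times\mathbb R^k)$ is elementary whenever $S\subseteq\mathbb R^{a+k}$ is $K_i$-constructible for all $i$. The theorem is the case $a=0$. The case $k=0$ is Corollary 5.5.

For $k>0$, take the vectors $c$ of Lemma 6.2 together with the unit vectors, and form $X$ from all of them. For each $c$, the set $\{(w,y):w\in\mathbb Z^a,\ c\cdot y\in\mathbb Z\}$ is the image of $\mathbb Z^{a+1}\times\mathbb R^{k-1}$ under an invertible rational linear map. Its intersection with $S$ is elementary, by the induction hypothesis.

The components of $\mathbb R^k\setminus X$ are interiors of rational polytopes, and they fall into finitely many classes under translation by $\mathbb Z^k$. Let $P$ represent one class, and choose a rational point $y_P\in P$. By Corollary 5.5, the set

$$S_P=\{(w,j)\in\mathbb Z^{a+k}:(w,j+y_P)\in S\}$$

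is elementary. By Lemma 6.2, the part of $S\cap(\mathbb Z^a\times\mathbb R^k)$ lying over the translates of $P$ is $S_P+(\{0\}\times P)$, which is elementary as well. ∎

## 7. MIMM's, Special Ordered Sets, and Transcendental Data

The passage from elementary sets back to models uses the devices of [14] and [15]. Let $\alpha$ be irrational. For a real number $\lambda$,

$$\lambda>0\quad\text{if and only if}\quad w\ge1,\ \ 0\le\alpha w-w'\le\lambda\ \text{ for some integers }w,w'. \tag{7.1}$$

Similarly, for $y\in\{0,1\}$, the constraints $0\le\alpha u-u'\le y$ on integers $u,u'$ force $u=0$ when $y=0$, and allow every $u$ when $y=1$.

**Proof of Theorem 2.2:** Theorem 2.1 shows that (a) implies (b). Taking $\alpha=\sqrt2$ and $\alpha=\sqrt3$ shows that (c) implies (a).

Assume (b), and write $\operatorname{epi}f=\bigcup_j(P_j+N_j)$. Let $p_{jl}$ be the vertices of the closure $\bar P_j$, and let $g_{jl}$ be the generators of $N_j$. Minimize $t$ subject to

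$$(x,t)=\sum_{j,l}\lambda_{jl}p_{jl}+\sum_{j,l}n_{jl}g_{jl},\qquad\sum_l\lambda_{jl}=y_j,\qquad\sum_jy_j=1, \tag{7.2}$$

$$\sum_ln_{jl}\le u_j,\qquad0\le\alpha u_j-u_j'\le y_j, \tag{7.3}$$

$$\lambda_{jl}+1-y_j>0. \tag{7.4}$$

Here $\lambda_{jl}\ge0$, the variables $n_{jl}$ and $y_j$ are nonnegative integers, and $u_j,u_j'$ are integers. The strict inequalities (7.4) are expressed by means of (7.1).

Exactly one $y_j$ equals $1$. By (7.2) and (7.3), the variables $\lambda_{jl}$ and $n_{jl}$ of all other pieces vanish. By (7.4), the weights $\lambda_{jl}$ of the selected piece are positive. So the feasible pairs $(x,t)$ are exactly the points of $\operatorname{epi}f$, and (c) follows.

Now suppose also that $f$ is lower semi-continuous. Then $\operatorname{epi}f$ is closed, so it equals $\bigcup_j(\bar P_j+N_j)$. Each $\bar P_j+N_j$ is closed and has an evident rational formulation. Minimizing $t$ over it gives a function $f_j$ with a MIMM over $\mathbb Q$, and $f=\min_jf_j$. This is (d).

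For (e), keep (7.2). Replace (7.3) and (7.4) by the requirement that, for each $j$, at most one of $1-y_j$ and $\sum_ln_{jl}$ be nonzero.

Conversely, either (d) or (e) makes $\operatorname{epi}f$ a finite union of $\mathbb Q$-sets. Theorem 2.1, with the single field $\mathbb Q$, then gives (b). ∎

**Proof of Corollary 2.3:** Consider all number fields over which $f$ has a MIMM. Since degrees are finite, their intersection is already the intersection of finitely many of them. By Theorem 2.2 it is not $\mathbb Q$. It is contained in $K$, so it equals $K$ under the additional hypothesis. Conversely, a MIMM over $K$ is a MIMM over every larger field. ∎

For example, the closed convex hull of an elementary set is a rational polyhedron. The closed convex hull of the epigraph of the function $f_2$ in (1.2) has the extreme recession direction $(1,\sqrt2)$. So the data of every algebraic MIMM for $f_2$ generate a field containing $\sqrt2$.

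We finally show that the restriction to algebraic data is essential.

**Theorem 7.1:** There is a lower semi-continuous function $f:\mathbb R\to\{0,+\infty\}$ whose epigraph is not elementary, but which has a MIMM over $\mathbb Q(\alpha)$ for uncountably many $\alpha$. In particular, it has MIMM's over two fields $\mathbb Q(\alpha)$ and $\mathbb Q(\beta)$ whose intersection is $\mathbb Q$.

**Proof:** Let $\alpha=[0;a_1,a_2,\dots]$ be irrational, with $a_1\ge2$. Denote its convergent denominators by $q_0=1,q_1,q_2,\dots$, put $q_{-1}=0$, and write $\{\cdot\}$ for the fractional part.

Call a positive integer $x$ a *record* if $\{\alpha x\}<\{\alpha z\}$ for all integers $z$ with $1\le z<x$. We recall why the records are the numbers

$$x=q_{2k}+jq_{2k+1},\qquad k\ge0,\quad0\le j<a_{2k+2}.$$

For such an $x$, the lattice of points $(z,\alpha z-p)$, with $z,p\in\mathbb Z$, has a basis $(x,\{\alpha x\})$, $(q_{2k+1},-\eta)$ with $0<\eta<\{\alpha x\}$. A lattice point with positive first coordinate and second coordinate in $(0,\{\alpha x\})$ must have both coefficients positive. So if $x$ is a record, the next one is $x+q_{2k+1}$. The description follows by induction from $x=1$.

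The next record exceeds $2x$ exactly when $j=0$. Hence the set $E_\alpha$ of positive integers other than $q_0,q_2,q_4,\dots$ consists of the integers $x$ for which

$$1\le z\le2x,\qquad0\le\alpha z-p<\alpha x-p'\le1$$

has a solution in integers $z,p,p'$. Let $f$ be $0$ on $E_\alpha$ and $+\infty$ elsewhere. Then $f$ is lower semi-continuous, and by (7.1) it has a MIMM over $\mathbb Q(\alpha)$.

If $\operatorname{epi}f$ were elementary, its projection $E_\alpha$ would be an elementary set of positive integers, and therefore eventually periodic. This is false, because the numbers $q_{2k}$ grow at least geometrically.

It remains to find uncountably many $\alpha$ with the same set $E_\alpha$. Let $a_1,a_3,a_5,\dots$ be arbitrary elements of $\{2,3\}$. We define the partial quotients of even index so that $q_{2k}$ does not depend on these choices.

Suppose that this has been done up to $q_{2k}$. As the choices vary, $q_{2k+1}=a_{2k+1}q_{2k}+q_{2k-1}$ takes finitely many values. Let $\Pi_k$ be their product, and put $a_{2k+2}=\Pi_k/q_{2k+1}$. Then $q_{2k+2}=\Pi_k+q_{2k}$ is again independent of the choices.

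Different choices give different numbers $\alpha$. Any uncountable set of reals contains two algebraically independent numbers $\alpha,\beta$, and for these $\mathbb Q(\alpha)\cap\mathbb Q(\beta)=\mathbb Q$. ∎

For $\alpha=\sqrt2-1=[0;2,2,\dots]$, the first part of this proof gives a MIMM for the function $f_3$ of section 1, and shows that its epigraph is not elementary. By Corollary 2.3, $f_3$ has a MIMM over a number field exactly when that field contains $\sqrt2$.

## 8. Summary

Table 1 collects the results. In each row, the stated restriction on the data applies to the right-hand side as well as to the matrices.

| Models available for $f$ | Conclusion | Reference |
|---|---|---|
| MIMM's over number fields with intersection $\mathbb Q$ | Equivalent to $\operatorname{epi}f$ being elementary. Any one irrational then suffices. | Theorem 2.2 |
| The same, with $f$ lower semi-continuous | Equivalent to a rational MIMM with special ordered sets. | Theorem 2.2 |
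| An algebraic MIMM, with $\operatorname{epi}f$ not elementary | One irrational lies in the coefficient field of every algebraic MIMM. | Corollary 2.3 |
| A MIMM over a field of prime degree, with $\operatorname{epi}f$ not elementary | That field is the least number field over which $f$ has a MIMM. | Corollary 2.3 |
| MIMM's over transcendental fields with intersection $\mathbb Q$ | $\operatorname{epi}f$ need not be elementary. | Theorem 7.1 |

*Table 1: Dependence of a MIMM on Its Coefficient Field*

Two questions are left open. The proof gives no procedure for constructing the rational description from the algebraic ones. Also, when $\operatorname{epi}f$ is not elementary, we do not know in general whether $f$ has a MIMM over the intersection of all the number fields over which it has one. Corollary 2.3 settles this when one of those fields has no intermediate subfield.
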